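\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{problem}[teo]{Problem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Sharp Threshold for Object Construction Power under Impartial Culture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the model of Marengo and Settepanella an authority groups $n$ features into bundles, and a society votes on one bundle at a time. We determine the power of this authority under majority rule, as $n\to\infty$, when each feature takes a fixed number $m\ge2$ of values and any odd number $\nu\ge3$ of agents rank the $M=m^n$ outcomes independently and uniformly. Put $\theta=(\nu+1)/(2\nu)$ and $\delta=H^{-1}(\theta)$, where $H$ is the $m$-ary entropy. The following hold with high probability. With bundles of at most $(\delta-\varepsilon)n$ features, no outcome can be made the stable result of the vote from every \emph{status quo}. With bundles of up to $(\delta+\varepsilon)n$ features this can be done, by a suitable choice of bundles and agenda, for $M^{1-\delta/\theta+o(1)}$ outcomes. For binary features and a large society $\delta$ is about $0.11$. We also find the exponential order of the number of outcomes missed by each universal basin of attraction, and we prove that a necessary condition of Marengo and Settepanella characterizes the u-local optima exactly.
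\end{abstract}

\begin{center}
{\small\noindent{\bf Keywords}:\\
Social rule, object, optimum, basin of attraction,\\
majority rule, impartial culture, sharp threshold.}
\end{center}

\section*{Introduction}

In~\cite{McKelvey} McKelvey showed how much power majority rule can leave to whoever sets the agenda. If the agents have Euclidean preferences over a multidimensional policy space and there is no majority equilibrium, then a chain of majority votes leads from any policy to any other. Bell~\cite{Bell} found a discrete counterpart for random preferences over many alternatives. In both results a single proposal may change everything at once. Moreover, the agenda setter must be able to stop the vote, because the outcome she reaches is not stable.

Marengo and Pasquali~\cite{MP} and Marengo and Settepanella~\cite{MS} study a more constrained authority. A social outcome is a list of values of $n$ features. The authority groups the features into bundles, called \emph{objects}, and the society revises one object at a time. The vote ends only at a \emph{local optimum}, where no object can be improved. Different objects give different local optima, and the ability to choose them is called \emph{object construction power}. It is strongest when it makes a chosen outcome the \emph{global optimum}, i.e.~the end of the vote from every \emph{status quo}.

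In~\cite{MS} the starting points from which a given outcome can be obtained, which form its \emph{universal basin of attraction}, are described by a recursion, and a simple necessary condition for global optimality is given. Amendola and Settepanella~\cite{AS} call an outcome a \emph{u-local optimum} if this basin is the whole space, and study such outcomes by algorithms and simulations. They record the problem of understanding when a local optimum is global for some agenda, and when it is global for all agendas~\cite[Problem~2.6]{AS}. They also ask for a probabilistic analysis of decidability and manipulability with $n$ features.

The probabilities in~\cite{AS}, studied further in~\cite{AMPST}, refer to a uniformly random tournament. In that setting the expected number of outcomes that can be local optima is at most one, so the authority has almost nothing to choose from. The closest results on reachability that we know concern random games. Amiet, Collevecchio, Scarsini and Zhong~\cite{ACSZ} and Johnston, Savery, Scott and Tarbush~\cite{JSST} study paths of best responses with many players; the latter prove that typically every non-equilibrium profile can reach every pure equilibrium. There too the equilibria are few, and a move changes one coordinate.

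\bigskip

In this paper the social rule comes from voters. Each feature takes a fixed number $m\ge2$ of values. An odd number $\nu\ge3$ of agents rank the $M=m^n$ social outcomes independently and uniformly (the \emph{impartial culture}) and vote sincerely by majority. Let $H$ be the $m$-ary entropy function, and put
$$
\theta=\frac{\nu+1}{2\nu},\qquad \delta=H^{-1}(\theta).
$$
For each $\varepsilon>0$, the following statements hold with probability tending to $1$ as $n\to\infty$, uniformly in $\nu$.
\begin{list}{}{\setlength{\itemindent}{-1cm}\setlength{\labelwidth}{1cm}}
\item\textsc{Basins}\quad
Let $z$ be a local optimum for some choice of objects, and let $M^{1-\sigma}$ be the number of outcomes that beat it. If $\sigma\le\delta-\varepsilon$, its universal basin misses $M^{1-H(\sigma)/\theta+o(1)}$ outcomes. If $\sigma\ge\delta+\varepsilon$, it misses none (Theorems~\ref{teo:basin} and~\ref{teo:threshold}).
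\item\textsc{Threshold}\quad
If objects have at most $(\delta-\varepsilon)n$ features, no choice of objects and agenda has a global optimum. If they may have $(\delta+\varepsilon)n$ features, the number of outcomes that are global optima for some objects and some agenda is $M^{1-\delta/\theta+o(1)}$. Larger objects do not raise this exponent (Theorem~\ref{teo:threshold}).
\item\textsc{Characterization}\quad
A local optimum is u-local, or equivalently global for some objects and some agenda, if and only if it satisfies the necessary condition of~\cite{MS}. It can then be reached from any given \emph{status quo} in at most $n+1$ votes, only boundedly many of which involve more than one feature (Theorem~\ref{teo:criterion}).
\item\textsc{Agenda Power}\quad
If every single feature is among the objects, no outcome is a global optimum for all agendas (Theorem~\ref{teo:agenda}).
\end{list}
For instance, in a large society with binary features, the right to bundle slightly more than $11\%$ of the features lets the authority impose any one of about $2^{0.78n}$ outcomes. For almost all societies these results answer the first half of the problem quoted above, and they answer the second half when the features may also be voted on separately.

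The proofs rest on a property that separates majority rule from the optimization of a single objective. If an outcome is beaten by a small fraction $q$ of all outcomes, then most of those that beat it are themselves beaten by a fraction at least $q^{\theta+o(1)}$, and $\theta\le2/3$. Thus a majority can be led from an outcome that is hard to beat to one that is much easier to beat. The hardest outcomes have $q\approx M^{-\theta}$, and $\delta n$ is the radius at which a Hamming ball contains about $M^{\theta}$ challengers.

In Section~\ref{sec:prelim} we will recall some standard inequalities, and in Section~\ref{sec:model} we will describe the model. In Section~\ref{sec:prob} we will count the outcomes that are hard to beat and study the objects for which they are stable. In Section~\ref{sec:paths} we will construct domination paths, and in Section~\ref{sec:results} we will prove the theorems above. The last section gives numerical values.

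\section{Preliminaries}
\label{sec:prelim}

\paragraph{Hamming space and entropy}
Let $X=\{0,\dots,m-1\}^n$ and $M=m^n$. For $x,y\in X$ let $D(x,y)=\{i\mid x_i\ne y_i\}$ and $d(x,y)=|D(x,y)|$. (This is the prominent distance of~\cite{AS}.) For $0\le\rho\le1-1/m$ put
$$
H(\rho)=\rho\log_m(m-1)-\rho\log_m\rho-(1-\rho)\log_m(1-\rho),
$$
and put $H(\rho)=1$ for larger $\rho$. The function $H$ is continuous and concave, with $H(0)=0$, and hence subadditive. It maps $[0,1-1/m]$ increasingly onto $[0,1]$, and by concavity its inverse satisfies
\begin{equation}\label{eq:inverse}
H^{-1}(s)\le(1-1/m)s .
\end{equation}
A ball of radius $\rho n$ in $X$ has at most $M^{H(\rho)}$ elements, and
\begin{equation}\label{eq:sphere}
\binom nj(m-1)^j\ge\frac{M^{H(j/n)}}{n+1}\qquad\text{for } j\le(1-1/m)n .
\end{equation}
These are the usual volume estimates of coding theory.

\paragraph{Inequalities}
Let $Z$ be a sum of independent variables with values in $[0,\lambda]$, and suppose $\EE Z\le\mu$. Chernoff's bound gives, for every $\zeta>0$,
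\begin{equation}\label{eq:chernoff}
\PP(Z\ge\zeta)\le(e\mu/\zeta)^{\zeta/\lambda}.
\end{equation}
Hoeffding's inequality says that the average of $N$ independent variables in $[0,1]$ falls below its mean by $\zeta$ or more with probability at most $e^{-2\zeta^2N}$. Harris's inequality~\cite{Harris} says that the Lebesgue measure of an intersection of decreasing subsets of $(0,1)^\nu$ is at least the product of their measures.

\section{Definitions and structure of the model}
\label{sec:model}

We follow~\cite{MS} and~\cite[Section~2]{AS}, but we identify an object with its set of features and measure its size by the number of those features.

\paragraph{Objects and neighbors}
The elements of $X$ are the \emph{social outcomes}, and a \emph{social rule} $\succ$ is a tournament on $X$. If $y\succ x$ we say that $y$ \emph{dominates} $x$. An \emph{object} is a non-empty set $I\subseteq\{1,\dots,n\}$. An \emph{objects scheme} $A$ is a family of objects, possibly overlapping, that covers all the features. Its \emph{size} is the size of its largest object.

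The \emph{fiber} of $I$ through $x$ is $X(x,I)=\{y\mid D(x,y)\subseteq I\}$. The \emph{preferred neighbors} of $x$ form the set
$$
\Phi(x,I)=\{y\in X(x,I)\mid y\succ x\}.
$$
A \emph{best neighbor} is an element of $\Phi(x,I)$ that dominates all the other elements of $\Phi(x,I)$. We will produce best neighbors in two ways: as the only preferred neighbor, or as an outcome that dominates the rest of the fiber.

We say that $x$ \emph{wins} $I$ if $\Phi(x,I)$ is empty; it then wins every non-empty subset of $I$. It is a \emph{local optimum} for $A$ if it wins all the objects of $A$. It is \emph{free} if it wins all single features, i.e.~if it is a local optimum for some scheme.

\paragraph{Agendas and global optima}
A \emph{vote} on $I$ replaces the current outcome by its best neighbor if there is one, and leaves it in place otherwise. A \emph{domination path} through $A$ is a sequence of outcomes, each of which is the best neighbor of the previous one for some object of $A$. An \emph{agenda} of $A$ is a finite sequence of objects of $A$ containing each of them at least once; the society votes along it periodically. A local optimum is a \emph{global optimum} for the agenda if this process reaches it from every initial outcome.

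\paragraph{Universal basin of attraction}
Let $z$ be free and let $1\le k\le n$. The objects of size at most $k$ won by $z$ form a scheme $A_{z,k}$. Let $\Psi_k(z)$ be the set of outcomes from which a domination path through $A_{z,k}$ leads to $z$. The set $\Psi_n(z)$ is the \emph{universal basin of attraction} of $z$.

\begin{defi}
An outcome $z$ is \emph{$k$-enforceable} if it is free and $\Psi_k(z)=X$. An outcome $x\ne z$ is \emph{blocked} for $(z,k)$ if it wins every object of $A_{z,k}$.
\end{defi}

The $n$-enforceable outcomes are the u-local optima of~\cite{AS}. A blocked outcome cannot belong to $\Psi_k(z)$. For $k=n$, the absence of blocked outcomes is the necessary condition of Marengo and Settepanella (see~\cite[Theorem~2.7]{AS}):
\begin{equation}\label{eq:MS}
\begin{gathered}
\text{for every free $x\ne z$ there is $y\succ x$ such that}\\
D(w,z)\nsubseteq D(x,y)\quad\text{for all } w\succ z .
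\end{gathered}
\end{equation}

The next proof is the standard way of synchronizing an automaton that has a sink.

\begin{prop}\label{prop:sync}
An outcome is $k$-enforceable if and only if it is a global optimum for some agenda of some objects scheme of size at most $k$.
\end{prop}

\begin{proof}
If $z$ is a global optimum for an agenda of such a scheme $A$, then $z$ is free and $A\subseteq A_{z,k}$, so $\Psi_k(z)=X$. Conversely, suppose that $z$ is $k$-enforceable. We build an agenda while following all $M$ initial outcomes at once. If one of these processes is at $x\ne z$, we append the objects of a domination path from $x$ to $z$ through $A_{z,k}$. That process arrives at $z$, and those already at $z$ stay there. After at most $M$ rounds all of them are at $z$, and we append the unused objects of $A_{z,k}$.
\end{proof}

\begin{rem}\label{rem:conventions}
This agenda may be exponentially long. The example in the last section of~\cite{AS} distinguishes u-local from global optima; with the conventions on votes and agendas stated above the distinction disappears. Note also that the test in the algorithm of~\cite[Section~5]{AS} requires a best neighbor to dominate its whole fiber. This is stricter than the definition in~\cite[Section~2]{AS}, which is the one we use.
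\end{rem}

\paragraph{Random societies}
Let $\nu=2r-1\ge3$, so that $\theta=r/\nu\in(1/2,2/3]$. Give each outcome $x$ an independent \emph{type} $U_x$, uniform in $(0,1)^\nu$. Agent $i$ prefers $y$ to $x$ if $U_{y,i}<U_{x,i}$, and $y\succ x$ if at least $r$ agents prefer $y$. This is majority rule under impartial culture, in the representation used by Sauermann~\cite{Sauermann}. We use the symbol $\succ$ for types too.

\begin{defi}
For a type $u$ let $q(u)=\PP(U\succ u)$, where $U$ is a uniform type, and write $q(x)=q(U_x)$. The \emph{strength} of the outcome $x$ is $\sigma(x)=-\log_Mq(x)$.
\end{defi}

From now on $m$ is fixed and $n$ is large. \emph{With high probability} means with probability tending to $1$ as $n\to\infty$, uniformly over all odd $\nu\ge3$. Constants may depend on $m$ and on the parameters fixed in a statement, but never on $n$ or $\nu$.

\section{Probability}
\label{sec:prob}

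\paragraph{The distribution of the strength}
For fixed $\nu$ the following lemma is a rough form of the estimates behind the probability of a Condorcet winner~\cite{May,Sauermann}. We need it uniformly in $\nu$.

\begin{lem}\label{lem:tail}
For every $\varepsilon>0$ there is $t(\varepsilon)>0$ such that, for all odd $\nu\ge3$ and all $0<t\le t(\varepsilon)$,
$$
t^{1/\theta+\varepsilon}\le\PP(q(U)\le t)\le t^{1/\theta-\varepsilon}.
$$
\end{lem}

\begin{proof}
First fix $\nu$. We have
$$
\Big(\prod_iu_i\Big)^\theta\le\max_{|R|=r}\prod_{i\in R}u_i\le q(u)\le2^\nu(\max_iu_i)^r.
$$
Markov's inequality for $\prod_iU_i^{-\beta}$ gives $\PP(q(U)\le t)\le(1-\beta)^{-\nu}t^{\beta/\theta}$ for $0<\beta<1$. The event that all $U_i\le t^{1/r}/4$ gives $\PP(q(U)\le t)\ge4^{-\nu}t^{1/\theta}$. This settles any bounded range of $\nu$.

Put $\ell=\log(1/t)$. Since $1/\theta\to2$ as $\nu\to\infty$, it remains to show that $\PP(q(U)\le t)=e^{-(2+O(\varepsilon))\ell}$ when $\nu$ and $\ell$ are both large in terms of $\varepsilon\in(0,1)$.

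Given $u$, let $Y$ be a sum of independent Bernoulli variables of means $u_1,\dots,u_\nu$, minus $\nu/2$. Then $q(u)$ is the probability that $Y>0$, and the logarithmic moment generating function of $Y$ is
$$
\Lambda(s)=\sum_{i=1}^\nu\log f_s(u_i),\qquad f_s(v)=(1-v)e^{-s/2}+ve^{s/2}.
$$
Direct integration gives, for $s>0$,
\begin{equation}\label{eq:integrals}
\int_0^1f_s^{-2}=1,\qquad\int_0^1f_s^{-1}=e^{-\psi(s)},\qquad\psi(s)=\log\frac{\sinh(s/2)}{s/2},
\end{equation}
and $\psi(s)\ge c_0\min\{s,s^2\}$ for an absolute constant $c_0>0$. We regard $\Lambda$ as a random function by taking $u=U$.

\smallskip\noindent\emph{Lower bound.}
By~\eqref{eq:integrals}, $e^{-2\Lambda(s)}$ is the density of a product probability measure $\PP_s$ on types. Under $\PP_s$ the variable $-\Lambda(s)$ is a sum of $\nu$ independent terms in $[-s/2,s/2]$. Their common mean $\varphi(s)$ is continuous and vanishes at $0$, and Jensen's inequality gives $\varphi(s)\ge\psi(s)$. Choose $s>0$ with $\nu\varphi(s)=(1+\varepsilon)\ell$. Then $\nu s^2=O(\ell+\ell^2/\nu)$, which is at most $\varepsilon^2\ell^2$. By Chebyshev's inequality the event
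$$
\ell\le-\Lambda(s)\le(1+2\varepsilon)\ell
$$
has $\PP_s$-probability at least $3/4$. Its uniform probability is therefore at least $\frac34e^{-2(1+2\varepsilon)\ell}$. On this event $q(U)\le e^{\Lambda(s)}\le t$.

\smallskip\noindent\emph{Upper bound.}
Fix $u$, let $\tau$ minimize the convex function $\Lambda$, and tilt the law of $Y$ by $e^{\tau Y-\Lambda(\tau)}$. Under the tilted law $Y$ is a centered sum of independent Bernoulli variables. Since $|Y|\ge1/2$, its variance $V$ lies in $[1/4,\nu/4]$, and its fourth moment is at most $V+3V^2\le7V^2$. H\"older's inequality shows that $|Y|$ has mean at least $\sqrt{V/7}$. The positive part of $Y$ has half the mean of $|Y|$, so by the Cauchy--Schwarz inequality $Y>0$ has tilted probability at least $1/28$. By Chebyshev's inequality, $0<Y\le4\sqrt\nu$ has tilted probability at least $1/28-1/64>1/50$.

If $\tau\le0$ the tilt does not raise the Bernoulli means, so $q(u)\ge1/28>t$. If $\tau>0$, undoing the tilt gives
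\begin{equation}\label{eq:tilt}
q(u)\ge\tfrac1{50}\exp\big(\Lambda(\tau)-4\tau\sqrt\nu\big).
\end{equation}
Put $s^*=\varepsilon\ell/\sqrt\nu$. If $\tau>s^*$, then $\Lambda(s^*)\le\Lambda(0)=0$. By~\eqref{eq:integrals} and Markov's inequality this has probability at most $e^{-\nu\psi(s^*)}\le e^{-3\ell}$.

Suppose finally that $0<\tau\le s^*$ and $q(U)\le t$. Round $\tau$ down to a multiple $s$ of $\nu^{-1/2}$. Since $\Lambda''\le\nu/4$, we have $\Lambda(s)\le\Lambda(\tau)+1/8$, so~\eqref{eq:tilt} gives $\Lambda(s)\le5-(1-4\varepsilon)\ell$. There are at most $\ell+1$ possible values of $s$, and $\EE e^{-2\Lambda(s)}=1$ for each. Hence this case has probability at most $(\ell+1)e^{10-2(1-4\varepsilon)\ell}$.
\end{proof}

\begin{cor}\label{cor:tail}
There is an absolute constant $t_*\in(0,1/4]$ such that, for $0<t\le t_*$:
\begin{enumerate}[(i)]
\item $t^{21/10}\le\PP(q(U)\le t)\le t^{7/5}$;
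\item every set of types of measure at least $t$ has a subset of measure at least $t/2$ on which $t^{3/4}\le q\le1-t^{3/4}$.
\end{enumerate}
\end{cor}

\begin{proof}
Point~(i) follows from $3/2\le1/\theta<2$. Reversing all preferences shows that $q(U)$ and $1-q(U)$ have the same law. Hence the types excluded in~(ii) have measure at most $2t^{21/20}$, which is at most $t/2$ for small $t$.
\end{proof}

\begin{lem}\label{lem:count}
Fix $\gamma\in(0,1/4)$. With high probability the following hold.
\begin{enumerate}[(i)]
\item For every $s\ge0$, at most $M^{1-s/\theta+\gamma}$ outcomes have strength at least $s$. In particular, all strengths are less than $\theta+\gamma$.
\item For every $s\in[0,\theta-\gamma]$, at least $M^{1-s/\theta-\gamma}$ outcomes have strength at least $s$ and dominate every other outcome within distance $H^{-1}(s)n$.
\item For every $z$, each object won by $z$ has size at most $(\sigma(z)+\gamma)n$.
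\end{enumerate}
\end{lem}

\begin{proof}
(i) By Lemma~\ref{lem:tail} and Markov's inequality, the bound holds with $\gamma/2$ in place of $\gamma$ for the multiples of $\gamma/4$ in $[0,1]$. Rounding down gives it for all $s\le1$. For $s=\theta+\gamma<1$ the bound is less than one, which also covers larger $s$.

(ii) Take a multiple $s'$ of $\gamma/8$ in $[s+\gamma/8,s+\gamma/4]$; only boundedly many values occur. The number of outcomes of strength at least $s'$ is binomial, with mean $\mu\ge M^{1-s/\theta-3\gamma/4}\ge M^{\gamma/4}$. Given its type, such an outcome is dominated within distance $H^{-1}(s'-\gamma/8)n$ with probability at most $M^{-\gamma/8}$. By the inequalities of Chebyshev and Markov, with high probability at least $\mu/2$ of them are not so dominated.

(iii) Given the type of $z$, an object $I$ of larger size is won with probability $(1-q(z))^{m^{|I|}-1}\le\exp(-M^\gamma/2)$. There are at most $M^2$ pairs $(z,I)$.
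\end{proof}

\begin{rem}\label{rem:score}
By~(i), with high probability all strengths are less than $3/4$. Concentration of the binomial law then shows that every $x$ is dominated by $(1+o(1))M^{1-\sigma(x)}$ outcomes. Thus the strengths can be read, up to $o(1)$, from the scores of the tournament.
\end{rem}

\paragraph{The objects won by a strong outcome}
The next lemma says that a sparse random set misses most fibers through a given outcome.

\begin{lem}\label{lem:marks}
Fix $x\in X$, a set $K$ of $h$ features, an integer $1\le j\le h$ and a number $d_0\ge1$. Suppose that the outcomes at distance at least $d_0$ from $x$ are marked independently, each with probability at most $p$, and that no other outcome is marked. Let $Z$ be the fraction of the $j$-subsets $I$ of $K$ for which $X(x,I)$ contains a marked outcome. Then, for $\zeta>0$,
$$
\PP(Z\ge\zeta)\le(epm^j/\zeta)^{\zeta(h/j)^{d_0}}.
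$$
\end{lem}

\begin{proof}
The fraction $Z$ is at most the average number of marked outcomes in these fibers. This average has mean at most $pm^j$. A marked outcome of $X(x,K)$ at distance $d$ from $x$ contributes $\binom jd/\binom hd\le(j/h)^{d_0}$ to it. Apply~\eqref{eq:chernoff}.
\end{proof}

\begin{lem}\label{lem:won}
Fix $\gamma\in(0,1/4)$, and put $\eta=H^{-1}(\gamma/2)$ and $B=\lceil4/\gamma\rceil$. With high probability, for each $x$ with $\sigma(x)\ge\gamma$ there is a set $R(x)$ of at most $B$ features such that:
\begin{enumerate}[(i)]
\item $x$ wins every object of size at most $\eta n$ that avoids $R(x)$;
\item for $1\le j\le(\sigma(x)-\gamma)n$, all but at most $\frac1n\binom nj$ of the objects of size $j$ that avoid $R(x)$ are won by $x$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on the type of $x$. The probability that $B$ outcomes within distance $\eta n$ dominate $x$ is at most $(M^{\gamma/2}M^{-\gamma})^B\le M^{-2}$. So with high probability this happens for no $x$ of strength at least $\gamma$. Form $R(x)$ by choosing one feature of $D(x,w)$ for each $w\succ x$ within that distance. This gives~(i).

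For~(ii) we may assume $j\le3n/4$, by Remark~\ref{rem:score}. Mark the outcomes at distance more than $\eta n$ that dominate $x$. An object avoiding $R(x)$ is won by $x$ unless its fiber through $x$ contains a marked outcome. Since $q(x)m^j\le M^{-\gamma}$, Lemma~\ref{lem:marks} with $h=n$ and $\zeta=1/n$ bounds the probability of failure by
$$
(enM^{-\gamma})^{(4/3)^{\eta n}/n}.
$$
This is small enough for a union bound over $x$ and $j$.
\end{proof}

\section{Domination paths}
\label{sec:paths}

We will lead the society from $x$ to $z$ as follows.
\begin{enumerate}[Step~1.]
\item Use a bounded number of large objects to reach an outcome of small strength.
\item Fix a large object $K$ won by $z$. Use one vote inside $K$, followed by votes on single features, to agree with $z$ outside $K$.
\item Vote on $K$.
\end{enumerate}
All these objects must be won by $z$, and the construction must work for all pairs $(x,z)$ at once.

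\paragraph{Lowering the strength}
The following proposition gives one vote of Step~1.

\begin{prop}\label{prop:descent}
Fix $\gamma\in(0,1/4)$. With high probability, for all $x\ne z$ and all integers $j\ge1$ such that
\begin{equation}\label{eq:j}
j/n\le\min\{\sigma(x)-\gamma,\ \sigma(z)-\gamma,\ 1-1/m\},\qquad H(j/n)\ge\sigma(x)+\gamma,
\end{equation}
there is an object of size $j$, won by $z$, for which $x$ has a best neighbor $y$ with $\sigma(y)\le\frac34\sigma(x)$.
\end{prop}

\begin{proof}
Fix $x$, $z$, $j$ and a feature $i\in D(x,z)$. Reveal the types of all outcomes outside
$$
S=\{y\mid d(x,y)=j,\ y_i=x_i\}.
$$
Let $\mathcal G$ be the family of objects $I$ of size $j$ such that $i\notin I$, the outcome $z$ wins $I$, and no $y$ with $D(x,y)\subsetneq I$ dominates $x$. If $i\notin I$ then $X(z,I)$ is disjoint from $S$, so the revealed types determine $\mathcal G$.

Suppose that~\eqref{eq:j} holds and that $|\mathcal G|\ge\frac1n\binom nj$. Put $q=q(x)$ and $N=(m-1)^j$, so that $Nq\le M^{-\gamma}$. For $I\in\mathcal G$ consider the $N$ outcomes $y$ with $D(x,y)=I$. Call $I$ successful if exactly one of them dominates $x$, and this one has $q(y)\ge q^{3/4}$. It is then the only preferred neighbor, and hence the required best neighbor.

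By Corollary~\ref{cor:tail}(ii), applied to the types that dominate $U_x$, each $I\in\mathcal G$ is successful with probability at least $N(q/2)(1-q)^{N-1}\ge Nq/4$. These events involve disjoint subsets of $S$, so they are independent. By~\eqref{eq:sphere} and~\eqref{eq:j}, they all fail with probability at most
$$
\exp\big(-|\mathcal G|Nq/4\big)\le\exp\Big(-\frac{M^\gamma}{4n(n+1)}\Big).
$$
A union bound over $x$, $z$ and $j$ applies.

It remains to see that with high probability~\eqref{eq:j} always implies $|\mathcal G|\ge\frac1n\binom nj$. Assume the conclusions of Remark~\ref{rem:score} and Lemma~\ref{lem:won}. Since $j\le3n/4$, a fraction at least $5^{-2B-1}\ge3/n$ of the objects of size $j$ avoid $R(x)\cup R(z)\cup\{i\}$. All but at most $\frac2n\binom nj$ of them are won by both $x$ and $z$, and so belong to $\mathcal G$.
\end{proof}

\paragraph{Votes on single features}
For Step~2 we first estimate the chance that one attempt to reach a prescribed outcome succeeds.

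\begin{lem}\label{lem:walk}
There are constants $C,c>0$, depending only on $m$, with the following property. Let $a,b\in X$ and $0<t\le t_*$, and condition on a type of $a$ with $q(a)\ge t$. With probability at least $t^C$ there is a domination path of length $d(a,b)$ from $a$ to $b$ through single features of $D(a,b)$. If $d(a,b)$ is large enough in terms of $t$, the probability is at least $c$.
\end{lem}

\begin{proof}
Put $d=d(a,b)$, $t_0=t$ and $t_{l+1}=\min\{t_l^{3/4},t_*\}$. We construct $a=a^0,a^1,\dots,a^d=b$ with $q(a^l)\ge t_l$, giving one more feature its value in $b$ at each step.

Given $a^l$ and $i\in D(a^l,b)$, let $y$ be the outcome of $X(a^l,\{i\})$ with $y_i=b_i$. Call $i$ good if $y$ dominates the rest of this fiber and $q(y)\ge t_{l+1}$. Apart from $a^l$, these fibers are disjoint and lie at distance $l+1$ from $a$, so their types have not yet been examined.

By Corollary~\ref{cor:tail}(ii), with probability at least $t_l/2$ we have $y\succ a^l$ and $t_l^{3/4}\le q(y)\le1-t_l^{3/4}$. Given such a type, $y$ dominates the other $m-2$ outcomes with probability at least $t_l^{m-2}$. Hence the features are good independently, each with probability at least $t_l^m$. Taking the first good feature at each step, we succeed with probability at least
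$$
\prod_{l=0}^{d-1}\big(1-(1-t_l^m)^{d-l}\big).
$$

The factors with $t_l=t_*$ have product at least $2c:=\prod_{j\ge1}(1-(1-t_*^m)^j)>0$. In each other factor $t_l=t^{(3/4)^l}$ and the factor is at least $t_l^m$, so their product is at least $t^{4m}$. Since $t\le1/4$, we have $2ct^{4m}\ge t^C$ for a suitable $C$. For fixed $t$ there are boundedly many factors of the second kind, and they tend to $1$ as $d\to\infty$. This gives the last assertion.
\end{proof}

One vote inside $K$ makes many independent attempts available.

\begin{prop}\label{prop:landing}
For every $\eta\in(0,1)$ there is $s_0>0$ such that the following holds with high probability. For all $x,z\in X$ with $\sigma(x)\le s_0$, and every set $K$ of $h=\lfloor\eta n\rfloor$ features, there is a domination path from $x$ to an outcome of $X(z,K)$. It consists of one vote on a subset of $K$ and at most $n-h$ votes on single features.
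\end{prop}

\begin{proof}
Put $L=24(\log m)/\eta$, $s_0=e^{-4L(C+2)}$ and $p_1=\min\{t_*,e^{-4L}\}$. There are at most $M^3$ triples $(x,z,K)$. Fix one and condition on the type of $x$, with $q=q(x)\ge M^{-s_0}$. It suffices to bound the probability of failure by $M^{-4}$.

In each of two cases we will choose an integer $j$ and mark some outcomes other than $x$ according to their types. Reveal the types in $X(x,K)$ at distance less than $j$ from $x$. Call a $j$-subset $I$ of $K$ \emph{clean} if no $y$ with $D(x,y)\subsetneq I$ is marked. For each clean $I$ fix an outcome $y_I$ with $D(x,y_I)=I$, and let $z_I\in X(z,K)$ agree with $y_I$ on $K$. Call $I$ \emph{successful} if $y_I$ is the best neighbor of $x$ for $I$ and there is a path from $y_I$ to $z_I$ as in Lemma~\ref{lem:walk}.

Given the revealed types, the success of $I$ depends only on the outcomes $y$ with $D(x,y)\cap K=I$. These sets are unrevealed and pairwise disjoint. Hence the successes are independent, and one of them is enough.

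\smallskip\noindent\emph{Case $q\le p_1$.}
Mark the outcomes that dominate $x$, and put $j=\lfloor L^{-1}\log(1/q)\rfloor$. Then
$$
4\le j\le s_0h,\qquad e^{-2Lj}\le q\le e^{-Lj},\qquad2eqm^j\le2eq^{3/4}\le q^{1/2}.
$$
By Lemma~\ref{lem:marks} with $d_0=1$ and $\zeta=1/2$, at least half of the $j$-subsets are clean, except with probability at most $q^{h/(4j)}\le e^{-Lh/4}\le M^{-5}$.

Let $I$ be clean. With probability at least $q/2$ we have $y_I\succ x$ and $q(y_I)\ge q$, by Corollary~\ref{cor:tail}(ii). Independently, with probability at least $1-qm^j\ge1/2$ no other outcome of the fiber dominates $x$. By Lemma~\ref{lem:walk}, $I$ is successful with probability at least $q^{C+1}/4\ge q^{C+2}$. Moreover $q^{C+2}\ge s_0^{j/2}\ge(j/h)^{j/2}$. The success probabilities therefore add up to at least
$$
\frac12\binom hj\Big(\frac jh\Big)^{j/2}\ge\frac12\Big(\frac hj\Big)^{j/2}\ge\frac{h^2}{32},
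$$
because $(h/j)^j$ increases for $j\le h/e$. All attempts fail with probability at most $e^{-h^2/32}$.

\smallskip\noindent\emph{Case $q>p_1$.}
Put $j=2$. Choose a constant $p_2\le p_1$ such that $(2em^2p_2)^{h/4}\le M^{-5}$ for large $n$, and mark the outcomes $y$ with $q(y)<p_2$. By Corollary~\ref{cor:tail}(i) and Lemma~\ref{lem:marks}, at least half of the pairs are clean, except with probability at most $M^{-5}$.

Let $I$ be clean. The $2m-1$ outcomes $w$ with $D(x,w)\subsetneq I$, including $x$, have $q(w)\ge p_2$. By Harris's inequality, the types that dominate all of them have measure at least $p_3=p_2^{2m-1}$. So with probability at least $p_3/2$ the outcome $y_I$ has such a type and $p_3\le q(y_I)\le1-p_3$. It then dominates the rest of the fiber with probability at least $p_3^{m^2}$. Independently, the path to $z_I$ exists with probability at least $p_3^C$. Thus each clean pair is successful with probability bounded below by a positive constant, and all attempts fail with probability $e^{-\Omega(n^2)}$.
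\end{proof}

\section{Theoretical results}
\label{sec:results}

Throughout this section the social rule is the majority rule of the random society of Section~\ref{sec:model}. Recall that $\theta=(\nu+1)/(2\nu)$ and $\delta=H^{-1}(\theta)$. By~\eqref{eq:inverse} we have $\theta-\delta\ge1/(2m)$.

\paragraph{The basins of attraction}
We begin with a description of all the basins at once.

\begin{teo}\label{teo:basin}
Fix $\varepsilon\in(0,1/4)$. There is a constant $C_\varepsilon$ such that with high probability the following hold for every free $z$ and every $1\le k\le n$, where $\kappa=\min\{\sigma(z),k/n\}$.
\begin{enumerate}[(i)]
\item Every $x$ with $\sigma(x)\le H(\kappa)-\varepsilon$ belongs to $\Psi_k(z)$. It is joined to $z$ by a domination path through $A_{z,k}$ of length at most $n$, in which at most $C_\varepsilon$ votes involve more than one feature.
\item At most $M^{1-H(\kappa)/\theta+\varepsilon}$ outcomes lie outside $\Psi_k(z)$.
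\item If $H(\kappa)\le\theta-\varepsilon$, at least $M^{1-H(\kappa)/\theta-\varepsilon}$ outcomes are blocked for $(z,k)$, and so lie outside $\Psi_k(z)$.
\end{enumerate}
\end{teo}

\begin{proof}
(i) We may assume $\kappa\ge s_1:=H^{-1}(\varepsilon)$. Apply Lemma~\ref{lem:won}(i) with $\gamma=s_1$, and let $\eta\le s_1$ be its constant. It gives an object $K\in A_{z,k}$ of size $\lfloor\eta n\rfloor$. Let $s_0$ be given by Proposition~\ref{prop:landing} for this $\eta$.

If $\sigma(x)\le s_0$, that proposition leads from $x$ to $X(z,K)$. Its objects belong to $A_{z,k}$, because $z$ is free and wins $K$. Since $z$ dominates the rest of $X(z,K)$, at most one more vote reaches $z$.

Suppose now that $x\ne z$ and $s_0<\sigma(x)\le H(\kappa)-\varepsilon$. Choose a constant $\gamma>0$ with
$$
\gamma\le\min\{s_0/(3m),\ \varepsilon/2,\ s_1/2\},\qquad H(2\gamma)\le\varepsilon/2,
$$
and put $j=\lceil nH^{-1}(\sigma(x)+\gamma)\rceil$. By subadditivity $H(\kappa-2\gamma)\ge H(\kappa)-\varepsilon/2\ge\sigma(x)+\gamma$, so $j/n\le\kappa-\gamma$. By~\eqref{eq:inverse},
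$$
j/n\le(1-1/m)(\sigma(x)+\gamma)+1/n\le\min\{\sigma(x)-\gamma,\ 1-1/m\}.
$$
Hence~\eqref{eq:j} holds and $j\le k$. Proposition~\ref{prop:descent} gives a vote on an object of $A_{z,k}$ that multiplies the strength by at most $3/4$. After at most $\lceil\log_{4/3}(1/s_0)\rceil$ such votes we are at $z$ or in the previous case. The total length is at most $n-\lfloor\eta n\rfloor+O(1)\le n$.

(ii) Apply~(i) with $\varepsilon/4$, and then Lemma~\ref{lem:count}(i) with $\gamma=\varepsilon/2$ and $s=\max\{0,H(\kappa)-\varepsilon/4\}$.

(iii) Choose $\gamma>0$ with $\gamma+H(\gamma)\le\varepsilon/2$, and put $s=H(\kappa+\gamma)$. Then $s\le H(\kappa)+H(\gamma)\le\theta-\gamma$. By Lemma~\ref{lem:count}(iii), the objects of $A_{z,k}$ have size at most $(\kappa+\gamma)n=H^{-1}(s)n$. By Lemma~\ref{lem:count}(ii), at least
$$
M^{1-s/\theta-\gamma}\ge M^{1-H(\kappa)/\theta-\varepsilon+\gamma}\ge M^{1-H(\kappa)/\theta-\varepsilon}+1
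$$
outcomes win all objects up to this size. All of them, except possibly $z$, are blocked.
\end{proof}

\paragraph{The threshold}
By Proposition~\ref{prop:sync}, the next theorem counts the outcomes that the authority can make global optima.

\begin{teo}\label{teo:threshold}
Fix $\varepsilon>0$. There is $c_\varepsilon>0$ such that with high probability the following hold for all $1\le k\le n$.
\begin{enumerate}[(i)]
\item If $k\le(\delta-\varepsilon)n$, no outcome is $k$-enforceable. Indeed, at least $M^{c_\varepsilon}$ outcomes are local optima for every objects scheme of size at most $k$.
\item If $k\ge(\delta+\varepsilon)n$, every free outcome of strength at least $\delta+\varepsilon$ is $k$-enforceable, and no outcome of strength at most $\delta-\varepsilon$ is. The number of $k$-enforceable outcomes lies between $M^{1-\delta/\theta-\varepsilon}$ and $M^{1-\delta/\theta+\varepsilon}$.
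\end{enumerate}
In particular, the number of u-local optima is $M^{1-\delta/\theta+o(1)}$.
\end{teo}

\begin{proof}
We may assume that $\varepsilon$ is small in terms of $m$. Put $\varepsilon'=\varepsilon/4$. Since $H^{-1}$ is uniformly continuous, there is a small $\gamma>0$, independent of $\theta$, such that
$$
H(\delta-\varepsilon')\le\theta-\gamma,\qquad H(\delta+\varepsilon')\ge\theta+2\gamma .
$$

(i) By Lemma~\ref{lem:count}(ii) with $s=\theta-\gamma$, at least $M^{\gamma/2}$ outcomes win all objects of size at most $(\delta-\varepsilon')n$. For any free $z$, all of them except possibly $z$ are blocked for $(z,k)$.

(ii) Let $z$ be free. If $\sigma(z)\ge\delta+\varepsilon'$, then $\kappa\ge\delta+\varepsilon'$. By Lemma~\ref{lem:count}(i) every $x$ has $\sigma(x)<\theta+\gamma\le H(\kappa)-\gamma$, so $z$ is $k$-enforceable by Theorem~\ref{teo:basin}(i). If $\sigma(z)\le\delta-\varepsilon'$, then $z$ is not $k$-enforceable, by Theorem~\ref{teo:basin}(iii).

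Now apply Lemma~\ref{lem:count} with parameter $\varepsilon'$. At most $M^{1-\delta/\theta+3\varepsilon'}$ outcomes have strength at least $\delta-\varepsilon'$. Since $\delta+\varepsilon'\le\theta-\varepsilon'$, at least $M^{1-\delta/\theta-3\varepsilon'}$ outcomes are free and have strength at least $\delta+\varepsilon'$.
\end{proof}

\paragraph{The exact characterization}
Theorem~\ref{teo:threshold} leaves a window around $\delta$, both for the strength of $z$ and for the size of the objects. The following criterion is valid inside the window too.

\begin{teo}\label{teo:criterion}
With high probability, for every free $z$ and every $1\le k\le n$, the outcome $z$ is $k$-enforceable if and only if no outcome is blocked for $(z,k)$. In that case every outcome is joined to $z$ by a domination path through $A_{z,k}$ of length at most $n+1$, in which the number of votes on more than one feature is bounded in terms of $m$.

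In particular, with high probability the u-local optima are exactly the free outcomes that satisfy Condition~\eqref{eq:MS}.
\end{teo}

\begin{proof}
For small $\gamma>0$ put $\rho=H^{-1}(\theta+2\gamma)+\gamma$. Fix $\gamma$, depending only on $m$, so that
\begin{equation}\label{eq:gamma}
H(\rho)-1+10\gamma\le-\gamma,\qquad H(\rho)+\rho-2\theta+9\gamma\le-\gamma .
\end{equation}
This is possible because, as $\gamma\to0$, the left-hand sides tend uniformly to $\theta-1\le-1/3$ and $\delta-\theta\le-1/(2m)$.

Call $x$ \emph{extreme} if $\sigma(x)>\theta-2\gamma$. By Lemma~\ref{lem:tail} this has probability at most $M^{-1+5\gamma}$. With high probability:
\begin{enumerate}[(a)]
\item no two extreme outcomes are within distance $\rho n$ of each other;
\item no extreme $x$ is dominated by two distinct outcomes $y,y'$ with $D(x,y)=D(x,y')$ and $d(x,y)\le\rho n$.
\end{enumerate}
Indeed, the expected numbers of violations are at most
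$$
M^{1+H(\rho)}M^{-2+10\gamma}\qquad\text{and}\qquad M^{5\gamma}M^{H(\rho)+\rho}M^{-2\theta+4\gamma},
$$
and both are at most $M^{-\gamma}$ by~\eqref{eq:gamma}. Assume also the conclusions of Lemma~\ref{lem:count} and Theorem~\ref{teo:basin} with parameter $\gamma$.

The condition is clearly necessary, so suppose that no outcome is blocked for $(z,k)$. By Theorem~\ref{teo:basin}(iii) we have $H(\kappa)>\theta-\gamma$. Hence Theorem~\ref{teo:basin}(i) applies to every outcome that is not extreme. If $H(\kappa)\ge\theta+2\gamma$, it applies to all outcomes and we are done. Otherwise, by Lemma~\ref{lem:count}(iii), all objects of $A_{z,k}$ have size at most $\rho n$.

Let $x\ne z$ be extreme. Since $x$ is not blocked, we can choose an object $I\in A_{z,k}$ that is minimal among those not won by $x$. The family $A_{z,k}$ is closed under non-empty subsets, so every $y\in\Phi(x,I)$ has $D(x,y)=I$. By~(b) there is only one such $y$, which is therefore the best neighbor. By~(a) it is not extreme, and Theorem~\ref{teo:basin}(i) leads from $y$ to $z$.
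\end{proof}

\begin{rem}
The positive statements above use only moves to best neighbors, and the negative ones use only the absence of preferred neighbors. Hence Theorems~\ref{teo:basin}--\ref{teo:criterion} remain true if a vote with no best neighbor selects some preferred neighbor by any fixed rule.
\end{rem}

\paragraph{Agenda power}
The schemes $A_{z,k}$ contain all single features. We now show that no such scheme makes the agenda irrelevant.

\begin{teo}\label{teo:agenda}
With high probability, every objects scheme that contains all single features has an agenda and an initial outcome from which no local optimum is ever reached. In particular, no such scheme has a global optimum for all its agendas.
\end{teo}

\begin{proof}
Let $c$ be as in Lemma~\ref{lem:walk}. Put $p=\min\{t_*,c/(2m)\}$, $t=p^2$ and
$$
G=\{x\mid t<q(x)\le p\}.
$$
By Corollary~\ref{cor:tail}(i), each outcome lies in $G$ with probability at least $g=p^{21/10}-p^{14/5}>0$. So $|G|\ge gM/2$ with high probability.

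We first show that votes on single features connect almost all of $G$. Fix $a,b$ with $n/4\le d(a,b)\le(1-\frac1{2m})n$; this covers all but $o(M^2)$ pairs. Condition on their types, and suppose $a,b\in G$. For each $i\notin D(a,b)$, obtain $a'$ and $b'$ from $a$ and $b$ by giving feature $i$ the same new value.

As in the proof of Lemma~\ref{lem:walk}, with probability at least $t^m$ the outcome $a'$ dominates the rest of $X(a,\{i\})$ and has $q(a')\ge t$. Given this, the path of that lemma from $a'$ to $b'$ exists with probability at least $c$, while $b$ fails to win $\{i\}$ with probability at most $mp\le c/2$. So with probability at least $t^mc/2$ we obtain a path from $a$ to $b$.

This attempt involves only the types of the outcomes $y$ with $D(a,y)\setminus D(a,b)=\{i\}$. We thus have at least $n/(2m)$ independent attempts, and they all fail with probability $o(1)$. By Markov's inequality, with high probability only $o(M^2)$ ordered pairs in $G$ are not joined. Consequently the directed graph of single-feature votes has a strongly connected component $\Gamma$ with $|G\setminus\Gamma|=o(M)$.

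Next we show that every object $I$ of size at most $3n/4$ leaves some outcome of $\Gamma$ in place. Put $N=m^{|I|}$ and condition on a type of $x$ with $x\in G$. If $y$ is the best neighbor of $x$, no third outcome of the fiber dominates both. Given also the type of $y$, each third outcome does so with probability at least $tq(y)$, by Harris's inequality. Splitting according to whether $q(y)\le N^{-3/4}$, we see that for large $N$ a best neighbor exists with probability at most
$$
N\,\EE(1-tq(U))^{N-2}\le N^{-1/20}+N\exp\big(-t(N-2)N^{-3/4}\big).
$$
This is at most $1/2$ once $N$ exceeds a constant $N_0$. For $N\le N_0$, the outcome $x$ wins $I$ with probability at least $(1-p)^{N_0}$.

Hence there is a constant $g'>0$ such that each outcome, with probability at least $g'$, belongs to $G$ and is left in place by $I$. The fibers of $I$ are independent, and there are at least $M^{1/4}$ of them. By Hoeffding's inequality there are at least $g'M/2$ such outcomes, except with probability at most $\exp(-g'^2M^{1/4}/2)$. With high probability this holds for all these $I$, and each of them then leaves some $x_I\in\Gamma$ in place.

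Finally, let $A$ contain all single features. If $A$ has no local optimum there is nothing to prove. Otherwise its objects have size at most $3n/4$, by Lemma~\ref{lem:count}(i) and~(iii) with $\gamma=1/24$. Take a closed domination path of positive length in $\Gamma$, through single features, that visits $x_I$ for every $I\in A$. List its objects, and insert each $I\in A$ at a moment when the path is at $x_I$. This is an agenda of $A$. Started at the beginning of the path, the process runs around it forever, and no outcome on it is a local optimum.
\end{proof}

\begin{problem}
We do not know whether Theorem~\ref{teo:agenda} holds for schemes that omit some single features. We also leave open the threshold under the stricter notion of best neighbor in Remark~\ref{rem:conventions}, for which Theorem~\ref{teo:threshold}(i) still gives a lower bound.
\end{problem}

\section{Numerical examples}

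Table~\ref{tab:values} lists the critical fraction $\delta$ of features and the exponent $1-\delta/\theta$ of the number of u-local optima. The values come from solving $H(\delta)=\theta$. They are limits as $n\to\infty$, and our proofs give no useful estimate for small $n$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & & \multicolumn{2}{c}{$m=2$} & \multicolumn{2}{c}{$m=3$}\\
agents & $\theta$ & $\delta$ & $1-\delta/\theta$ & $\delta$ & $1-\delta/\theta$\\
\midrule
$3$ & $2/3$ & .174 & .739 & .248 & .628\\
$5$ & $3/5$ & .146 & .756 & .210 & .650\\
$\nu\to\infty$ & $1/2$ & .110 & .780 & .159 & .681\\
\bottomrule
\end{tabular}
\end{center}
\caption{The critical size of the objects and the exponent of the number of u-local optima.}
\label{tab:values}
\end{table}

As $\nu$ grows, $\theta$ and $\delta$ decrease, and so does $\delta/\theta=\delta/H(\delta)$, by concavity. In a larger society the authority therefore needs smaller objects and can impose more outcomes.

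For comparison, a single agent has exactly one u-local optimum, her favorite outcome. In a uniformly random tournament the expected number of free outcomes is $(m/2^{m-1})^n\le1$, by~\cite[Section~4]{AS}. Neither model shows the exponential range of choice that majority rule already gives the authority with three agents.

\end{document}
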